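# On Two Sharp Barriers to Fast Convergence of Multiplicative Transformation Based Markov Chain Monte Carlo in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Bhattacharya (2016) gave conditions for geometric ergodicity of multiplicative Transformation-based Markov Chain Monte Carlo (TMCMC), and asked for quantitative rates. We establish two limits on these rates for uniform move-type probabilities.

The first holds for every multiplier distribution and every target density on $\mathbb R^d$ charging at least two orthants. If some orthant has probability at least $e^\delta2^{-d}$, where $\log^2d\ll\delta\ll d$, then the inverse spectral gap is at least $\exp\{(\log9-o(1))\,\delta/\log(d/\delta)\}$. Smooth, strongly log-concave targets attain the constant $\log 9$. If $\delta$ is proportional to $d$, the gap is exponentially small.

The second holds for every log-concave target when the multiplier is confined to $[-\theta,\theta]$, with $1/2\le\theta<1$. The gap is then at most $\Gamma(\theta)^d$ for an explicit $\Gamma(\theta)<1$, and super-exponential targets attain this base. We also find the asymptotically largest acceptance rate over log-concave targets.

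**Keywords:** *Acceptance Rate; Geometric Ergodicity; Hypercontractivity; Log-concavity; Spectral Gap; Transformation-based Markov Chain Monte Carlo.*

## 1 Introduction

In high dimensions, geometric ergodicity alone says little about the cost of a Markov Chain Monte Carlo algorithm, because the geometric rate may be extremely close to one. It is therefore important to know which rates can be reached by tuning the algorithm, and which are excluded by its design.

The TMCMC method of Dutta and Bhattacharya (2014) moves many coordinates at once with a single scalar random variable. Its multiplicative version multiplies some coordinates by this scalar and divides others by it. Negative multipliers allow it to reach every orthant. Dutta (2012) proved geometric ergodicity in one dimension, under conditions on the tails and the multiplier. Dey and Bhattacharya (2016), henceforth DB, treated super-exponential targets in $d$ dimensions, with a neighborhood of the origin removed and with multipliers kept away from $0$ and $\pm1$. They left open the size of the rate and the asymptotic form of the acceptance rate.

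More is known for the random walk Metropolis algorithm. If the potential is $m$-strongly convex and the increments are $N(0,\sigma^2I)$, the spectral gap is at most $(1+m\sigma^2)^{-d/2}$ (Andrieu et al., 2024; see also Brown and Jones, 2024). That obstruction disappears when the step is shortened, and well-conditioned targets then have a gap of order $1/d$ (Andrieu et al., 2024). Lee et al. (2021) construct hard targets for gradient-based Metropolis algorithms. For proposals reversible with respect to a reference probability measure, Kim and Rao (2026) give sufficient conditions for a positive gap. We know of no published dimension-dependent bound on the gap of multiplicative TMCMC.

Our bounds apply to each target in a large class, and our examples show that the best target in the class attains them asymptotically. The *sign barrier* depends only on the orthant probabilities of the target. It needs no smoothness or convexity, and no multiplier distribution avoids it. For instance, it makes the standard algorithm exponentially slow on $N(\mu\mathbf 1,I)$ for every fixed $\mu\ne0$. The *scale barrier* shows that excluding fixed neighborhoods of $\pm1$, as DB do, makes the algorithm exponentially slow on every log-concave target.

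Section 2 proves the sign barrier and its sharpness, and Section 3 does the same for the scale barrier. Section 4 treats the acceptance rate and mixtures with additive TMCMC. Section 5 collects the remaining questions, and the Appendix proves two auxiliary estimates. Throughout, $c$ and $C$ denote positive universal constants.

### 1.1 Multiplicative TMCMC

Let $\pi$ be a probability density on $\mathbb R^d$, and let $g$ be a distribution on $[-1,1]\setminus\{0\}$. The state space is $(\mathbb R\setminus\{0\})^d$. At the state $x$, draw $\epsilon\sim g$ and, independently, a move-type $b$ uniformly from $\{-1,0,1\}^d$. The proposal
$$\epsilon^bx=(\epsilon^{b_1}x_1,\ldots,\epsilon^{b_d}x_d)$$
is accepted with probability
$$\alpha(x,\epsilon,b)=\min\{1,R\},\qquad R=\frac{\pi(\epsilon^bx)}{\pi(x)}\,|\epsilon|^{\sum_ib_i}. \tag{1}$$
We write $P_g$ for the resulting $\pi$-reversible kernel. Both $\pi$ and $g$ may depend on $d$.

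#### 1.1.1 Discussion on other move-type probabilities

For $s\in\{-1,1\}^d$, let $O_s$ be the open orthant with signs $s$. Sign vectors are multiplied coordinatewise. The sign barrier uses only reversibility and the following property of a kernel $P$, for some $0<q<1$:
$$P(x,O_{\sigma s})\le w_q(\sigma):=\prod_{i:\sigma_i=1}q\prod_{i:\sigma_i=-1}(1-q)\qquad\text{for all }s,\ x\in O_s,\ \sigma\ne\mathbf 1. \tag{2}$$

Under $P_g$, signs change only if $\epsilon<0$, and an accepted move then flips exactly the coordinates with $b_i\ne0$. So (2) holds with $q=1/3$. It also holds for independent non-uniform move-types with $\Pr(b_i=0)=q$, whatever the acceptance rule. Finally, it holds for the second version of the algorithm in DB, when each sign is kept independently with probability $q$.

### 1.2 Geometric ergodicity and the spectral gap

For a $\pi$-reversible kernel $P$, let $\operatorname{Gap}(P)=1-\|P\|$, where the norm is taken on the space $L_0^2(\pi)$ of centered functions. By the spectral theorem,
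$$\langle F,P^nF\rangle=O(\rho^n)\text{ for a dense set of }F\in L^2_0(\pi)\quad\Longrightarrow\quad\|P\|\le\rho. \tag{3}$$

Suppose that $\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)\rho^n$ with $M$ finite almost everywhere, where $\|\cdot\|_{TV}$ is the supremum over sets. Applying (3) to bounded centered functions supported where $M$ is bounded gives $\rho\ge1-\operatorname{Gap}(P)$; compare Roberts and Rosenthal (1997). Every upper bound on the gap is therefore a lower bound on the rate of geometric ergodicity.

Our upper bounds start from the conductance inequality (Lawler and Sokal, 1988)
$$\operatorname{Gap}(P)\,\pi(A)\pi(A^c)\le\int_AP(x,A^c)\,\pi(dx)=\int_{A^c}P(x,A)\,\pi(dx). \tag{4}$$

For lower bounds we compare with moves of one coordinate, by a path argument in the manner of Diaconis and Saloff-Coste (1993). With $e_i$ the $i$-th unit vector, put
$$\mathcal D_i(F)=E_\epsilon\int\{F(x)-F(\epsilon^{e_i}x)\}^2\,\alpha(x,\epsilon,e_i)\,\pi(x)\,dx.$$

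**Lemma 1.1.** *Let $\pi$ be positive. Suppose that*

*(a) $E_b[\alpha(x,\epsilon,b)\mid b_i=0]\ge\alpha_0$ for all $x$, all $i$ and $g$-almost all $\epsilon$;*

*(b) $\operatorname{Var}_\pi F\le K\sum_i\mathcal D_i(F)$ for all $F\in L^2(\pi)$.*

*Then $\operatorname{Gap}(P_g)\ge\alpha_0/(12dK)$.*

*Proof.* Let $\tilde\pi(x)=\pi(x)\prod_j|x_j|$ and $\nu(dx)=dx/\prod_j|x_j|$. Every map $x\mapsto\epsilon^bx$ preserves $\nu$, and $R=\tilde\pi(\epsilon^bx)/\tilde\pi(x)$. For either choice of sign, $\langle F,(I\pm P_g)F\rangle\ge\frac12EJ(\epsilon,b)$, where
$$J(\epsilon,b)=\int\{F(x)\pm F(\epsilon^bx)\}^2\min\{\tilde\pi(x),\tilde\pi(\epsilon^bx)\}\,\nu(dx).$$

Let $b_i=0$, $y=\epsilon^{e_i}x$ and $z=\epsilon^bx=\epsilon^{b-e_i}y$. Then
$$\{F(x)-F(y)\}^2\le2\{F(x)\pm F(z)\}^2+2\{F(y)\pm F(z)\}^2,$$
$$\min\{\tilde\pi(x),\tilde\pi(y)\}\,\alpha(x,\epsilon,b)\le\min\{\tilde\pi(x),\tilde\pi(y),\tilde\pi(z)\}.$$
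Multiply these inequalities, integrate against $\nu$, and average over $\epsilon$ and the remaining entries of $b$. This gives
$$\alpha_0\mathcal D_i(F)\le2E[J\mid b_i=0]+2E[J\mid b_i=-1]\le6EJ\le12\langle F,(I\pm P_g)F\rangle.$$
Summing over $i$ and using (b) bounds both ends of the spectrum. ∎

Let $g_{\beta,h}$ be the law of $\pm e^{-t}$, where the sign is fair and $t$ is independently uniform on $(\beta,\beta+h)$. The next lemma is proved in Appendix A.

**Lemma 1.2.** *Let $d=1$, $\pi(x)\propto e^{-|x|^r/r}$ and $g=g_{\beta,h}$, where $1\le r\le2$, $0\le\beta\le1$ and $0<h\le1$. Then $\operatorname{Var}_\pi F\le Ch^{-2}\mathcal D_1(F)$ for all $F\in L^2(\pi)$.*

## 2 The sign barrier for arbitrary target densities

We measure the non-uniformity of the signs of the target by
$$\pi_*=\max_s\pi(O_s),\qquad\Delta=\log(2^d\pi_*),\qquad H=\sum_s\pi(O_s)\log\{2^d\pi(O_s)\}.$$
Thus $H$ is the relative entropy of the sign vector with respect to the uniform law, and $0\le H\le\Delta$.

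**Theorem 2.1.** *Let $\pi$ be any density with $\pi_*<1$. Let $P$ be any $\pi$-reversible kernel satisfying (2), and put $\lambda=|2q-1|$. Then*
$$\operatorname{Gap}(P)\le\frac1{\pi_*}\Big(\frac{1+\lambda}2\Big)^d. \tag{5}$$
*If $\pi_*\le1/2$, then also*
$$\operatorname{Gap}(P)\le2\exp\Big\{-\frac{1-\lambda}{1+\lambda}H\Big\}, \tag{6}$$
*and, for every integer $k\ge1$,*
$$\operatorname{Gap}(P)\le2\exp\Big\{-\frac{\Delta-2\lambda^k\sqrt{d\Delta}}k\Big\}. \tag{7}$$
*In particular, these bounds apply to $P_g$ with $\lambda=1/3$, for every $g$.*

*Proof.* Let $f(s)=2^d\pi(O_s)$, and define the noise operator $Tf(s)=\sum_\sigma w_q(\sigma)f(\sigma s)$. By (2) and (4),
$$\operatorname{Gap}(P)\,\pi(O_s)\{1-\pi(O_s)\}\le\sum_{\sigma\ne\mathbf 1}w_q(\sigma)\,\pi(O_{\sigma s}). \tag{8}$$
The right side is at most $\{1-\pi(O_s)\}\max_\sigma w_q(\sigma)$. Choosing the heaviest orthant proves (5).

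The right side of (8) is also at most $2^{-d}Tf(s)$. So, when $\pi_*\le1/2$,
$$\operatorname{Gap}(P)\le2\eta,\qquad\text{where }\eta=\min_{s:f(s)>0}\frac{Tf(s)}{f(s)}.$$
We have $Tf\ge\eta f$ pointwise. Since $T$ preserves order, $T^kf\ge\eta^kf$ for every $k$. If $\lambda=0$, then $Tf=1$ and $\eta=e^{-\Delta}$, which proves (6) and (7). We may therefore assume that $\lambda>0$, and also that $\Delta>0$.

Take norms under the uniform law on $\{-1,1\}^d$. The hypercontractive inequality of Bonami (1970) and Beckner (1975) states that
$$\|T^kf\|_r\le\|f\|_a\qquad\text{for }r>1,\quad a=1+\lambda^{2k}(r-1).$$
It is usually stated for $q\ge1/2$. The case $q<1/2$ follows by composing with $s\mapsto-s$. Hence
$$k\log(1/\eta)\ge\log\|f\|_r-\log\|f\|_a. \tag{9}$$

The Rényi divergence $H_r=\frac r{r-1}\log\|f\|_r$ is nondecreasing in $r$, and is at least $H$. So the right side of (9) is at least $(1/a-1/r)H$. Taking $k=1$, $r=1+1/\lambda$ and $a=1+\lambda$ proves (6).

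Finally, $\|f\|_1=1$ and $\max f=e^\Delta$ imply
$$\log\|f\|_r\ge\Delta-\frac d{r-1},\qquad\log\|f\|_a\le(a-1)\Delta=\lambda^{2k}(r-1)\Delta.$$
Taking $r-1=\lambda^{-k}\sqrt{d/\Delta}$ in (9) proves (7). ∎

For $q=1/2$, the argument reduces to the familiar bound for the independence sampler by the largest importance weight (Mengersen and Tweedie, 1996). The use of hypercontractivity is related to small-set expansion of the noisy cube; see O'Donnell (2014, Chapter 9).

If $\Delta/d$ is bounded away from zero, then (5), together with (7) for a sufficiently large fixed $k$, shows that $\operatorname{Gap}(P_g)$ is exponentially small, uniformly in $g$.

### 2.1 Illustration with normal and $t$ targets

For $\pi=N(\mu\mathbf 1,I)$ with $\mu\ne0$ fixed, $H$ is a positive multiple of $d$. So the standard algorithm is exponentially slow for every $g$, although the condition number is one. If $q$ is tuned as well, (6) shows that a polynomial gap requires $\min\{q,1-q\}=O(d^{-1}\log d)$.

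Centering the target does not remove the problem. Consider the centered Cauchy and $t$ targets with scale matrix $0.7I+0.3\mathbf{11}'$, on which DB tested additive TMCMC. They have the same orthant probabilities as the corresponding normal law. With $Z$ standard normal, for every $z$,
$$\pi_*\ge E\big[\Phi(\sqrt{3/7}\,Z)^d\big]\ge\Phi(-z)\,\Phi(\sqrt{3/7}\,z)^d.$$
Taking $z=\sqrt{(14/3)\log d}$ and using (5) gives $\operatorname{Gap}(P_g)\le d^{7/3+o(1)}(2/3)^d$.

In their dimension $d=50$, the choice $z=2.5$ gives $\pi_*>4\times10^{-4}$. Hence $\operatorname{Gap}(P_g)<4\times10^{-6}$ for every $g$. The isotropic changes of variable used by DB preserve orthants, so the same bound holds for the transformed targets.

### 2.2 Strongly log-concave targets attaining the bound

The operator $T$ multiplies a homogeneous multilinear polynomial of degree $2\kappa$ by $9^{-\kappa}$ when $q=1/3$. This suggests tilting a normal density by a function that grows like such a polynomial.

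**Theorem 2.2.** *For $d\ge2$ and $1\le\kappa\le d$, let*
$$\pi(x)\propto e^{-\|x\|^2/2}\Big(1+\frac{m(x)^2}{16\kappa}\Big)^\kappa,\qquad m(x)=\frac1{\sqrt d}\sum_{j=1}^d\tanh x_j,$$
*and let $g=g_{0,1/d}$. Then $\frac12I\preceq-\nabla^2\log\pi\preceq\frac32I$, and*
$$|\Delta-\kappa\log(d/\kappa)|\le11\kappa,\qquad\operatorname{Gap}(P_g)\ge c\,d^{-3}\,9^{-\kappa}.$$

*Proof.* Put $\psi(m)=\kappa\log\{1+m^2/(16\kappa)\}$. Then
$$|\psi'|\le\sqrt\kappa/4\le\sqrt d/4,\qquad|\psi''|\le1/8,\qquad\psi(m/3)\ge\psi(m)-\kappa\log9. \tag{10}$$
Since $\|\nabla m\|\le1$ and $|\tanh''|\le1$, the Hessian of $\psi\circ m$ has norm at most $3/8$. This proves the first assertion.

*Orthant probabilities.* Under $N(0,I)$, Hoeffding's lemma gives $Ee^{um}\le e^{u^2/2}$. Averaging over $u\sim N(0,1/8)$ shows that
$$1\le Ee^{\psi(m)}\le Ee^{m^2/16}\le\sqrt{8/7}.$$
Conditionally on the positive orthant, $m/\sqrt d$ lies in $[0,1]$ and has mean at least $2\Phi(-1)\tanh1>1/5$. It therefore exceeds $1/10$ with probability at least $1/10$. Consequently
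$$\psi(\sqrt d/10)-3\le\Delta\le\psi(\sqrt d),$$
which gives the estimate for $\Delta$.

*Condition (a) of Lemma 1.1.* Fix $x$, $i$ and $\epsilon=\pm e^{-t}$ with $0<t\le1/d$, and condition on $b_i=0$. Let $x'=\epsilon^bx$, $S=\{j:b_j\ne0\}$ and $\sigma_j=\operatorname{sgn}(\epsilon^{b_j})$. Put $m_\sigma=d^{-1/2}\sum_j\sigma_j\tanh x_j$. Since $|y\tanh'y|\le1$, we have $|m(x')-m_\sigma|\le d^{-1/2}$, and so
$$\psi(m(x'))\ge\psi(m_\sigma)-1/4.$$

If $\epsilon>0$, then $m_\sigma=m(x)$. If $\epsilon<0$, then
$$m_\sigma=-\frac{m(x)}3+Y+\frac{4\tanh x_i}{3\sqrt d},\qquad Y=\frac1{\sqrt d}\sum_{j\ne i}\Big(\sigma_j+\frac13\Big)\tanh x_j.$$
The variables $\sigma_j+1/3$, $j\ne i$, are independent and centered, with kurtosis $3/2$. Hence $EY^4\le3(EY^2)^2$, and Hölder's inequality gives $(E|Y|)^2\ge EY^2/3$. The positive and negative parts of $Y$ both have mean $E|Y|/2$. By Cauchy–Schwarz, each of the events $Y\ge0$ and $Y\le0$ thus has probability at least $1/12$.

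When $Ym(x)\le0$, we have $|-m(x)/3+Y|\ge|m(x)|/3$. By (10), for either sign of $\epsilon$, there is therefore an event determined by $S$, of probability at least $1/12$, on which
$$\psi(m(x'))\ge\psi(m(x))-\kappa\log9-1.$$

Now condition on $S$. If $S\ne\emptyset$, let $j_*$ maximize $|x_j|$ over $S$. With probability at least $1/4$, we have $b_{j_*}=1$ and $\sum_{j\in S\setminus\{j_*\}}b_jx_j^2\ge0$. In that case
$$\|x'\|^2-\|x\|^2=\sinh(2t)\Big\{\tanh t\sum_{j\in S}x_j^2-\sum_{j\in S}b_jx_j^2\Big\}\le0,$$
because $\tanh t\le1/d$. If $S=\emptyset$, then $x'=x$. The Jacobian in (1) is always at least $e^{-1}$. So (a) holds with $\alpha_0=9^{-\kappa}/(48e^2)$.

*Condition (b) of Lemma 1.1.* We use Dobrushin's contraction argument; see Wu (2006). By (10), changing $x_j$, $j\ne i$, alters the conditional log-density of $x_i$ by a function of oscillation at most $\frac18(2/\sqrt d)^2=1/(2d)$. It therefore alters that conditional law by at most $1/(2d)$ in total variation.

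Let $E_i$ denote conditional expectation given all coordinates except $x_i$. For bounded $F$, let $\operatorname{osc}_jF$ be its largest oscillation in $x_j$. Then
$$\operatorname{osc}_iE_iF=0,\qquad\operatorname{osc}_jE_iF\le\operatorname{osc}_jF+\frac{\operatorname{osc}_iF}{2d}\quad(j\ne i).$$
So the reversible kernel $d^{-1}\sum_iE_i$ contracts $\sum_j\operatorname{osc}_jF$ by the factor $1-1/(2d)$. By (3), its gap is at least $1/(2d)$, which gives
$$\operatorname{Var}_\pi F\le2\sum_iE_\pi\operatorname{Var}(F\mid x_{-i}).$$

By (10), each conditional density is within a factor $e^{1/2}$ of the standard normal density. Lemma 1.2 with $r=2$ therefore gives $E_\pi\operatorname{Var}(F\mid x_{-i})\le Cd^2\mathcal D_i(F)$. Thus (b) holds with $K=Cd^2$, and Lemma 1.1 completes the proof. ∎

Let $\tau_d(\delta)$ be the infimum of $1/\operatorname{Gap}(P_g)$ over all $g$ and all densities on $\mathbb R^d$ with $\pi_*<1$ and $\Delta\ge\delta$.

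**Corollary 2.3.** *If $\delta/\log^2d\to\infty$ and $\delta/d\to0$ as $d\to\infty$, then*
$$\log\tau_d(\delta)=(\log9+o(1))\,\frac\delta{\log(d/\delta)}.$$
*The same holds if the targets are also required to satisfy $\frac12I\preceq-\nabla^2\log\pi\preceq\frac32I$.*

*Proof.* Put $L=\log(d/\delta)$, so that $L\to\infty$. For the lower bound, use (5) if $\pi_*>1/2$. Otherwise use (7) with $k=\lceil L/\log9+\sqrt L\rceil$, for which $3^{-k}\sqrt{d/\Delta}\le3^{-\sqrt L}\to0$.

For the upper bound, take $\kappa=\delta/L$ in Theorem 2.2. For large $d$, we have $\Delta\ge\kappa(L+\log L-11)\ge\delta$. The factor $d^{-3}$ is negligible because $\kappa/\log d\to\infty$. ∎

The order $\log^2d$ is the threshold for polynomial convergence. If $\pi_*<1$ and $\operatorname{Gap}(P_g)\ge d^{-A}$ for a fixed $A$, then (5) and (7), with $k=\lceil\log_9d\rceil$, give $\Delta=O(\log^2d)$. Conversely, $\kappa=\log d$ in Theorem 2.2 gives $\Delta\sim\log^2d$ with a gap of at least $cd^{-6}$.

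## 3 The scale barrier for log-concave target densities

Theorem 3.1 of DB assumes that $g$ vanishes near $\pm1$, so that $|\epsilon|\le\theta$ for some $\theta<1$. We now find the best exponential order of the gap under this restriction. For $0<\theta\le1$, define
$$\Gamma(\theta)=\frac13\Big\{1+(1+\theta)\,\theta^{(1-2\theta)/(1+\theta)}\Big\}.$$
Writing $\theta=e^{-\beta}$, we have $\Gamma=(1+2\gamma)/3$, where
$$\gamma=\cosh(\beta/2)\exp\{-\tfrac32\beta\tanh(\beta/2)\}.$$
Since $\log\cosh y\le y\tanh y$, it follows that $\Gamma(\theta)<1$ for $\theta<1$. Also $\Gamma(1/2)=5/6$, and $1-\Gamma\sim5\beta^2/12$ as $\beta\to0$.

**Theorem 3.1.** *Let $d\ge2$ and $1/2\le\theta=e^{-\beta}<1$.*

*(i) For every log-concave density $\pi$ on $\mathbb R^d$ and every $g$ supported in $[-\theta,\theta]$,*
$$\operatorname{Gap}(P_g)\le\Gamma(\theta)^d.$$

*(ii) Let $r=1+1/d$. For the super-exponential log-concave target $\pi(x)\propto\exp(-\sum_j|x_j|^r/r)$ and $g=g_{\beta,1/d}$,*
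$$\operatorname{Gap}(P_g)\ge c\,d^{-3}e^{-4\sqrt d}\,\Gamma(\theta)^d.$$

*Proof of (i).* As in Roberts and Tweedie (1996) and Brown and Jones (2024), we look for states with a small acceptance probability. They are found by maximizing a weighted density, a device familiar from Lozanovskii's factorization in convex geometry. Take the upper semicontinuous version of $\pi$, and put
$$a=\frac{3\beta}{2\sinh\beta},\qquad\Pi(x)=\pi(x)\prod_i|x_i|^a,\qquad W(y)=a(e^y-1-y).$$

A log-concave density is bounded and decays exponentially. Hence, on each orthant $O_s$ where $\pi$ is not identically zero, $\Pi$ attains a positive maximum at some $x^s\in O_s$. Let $M$ be the largest of these maxima.

For $z\in O_s$ with $\pi(z)>0$, evaluate $\Pi$ at $x^s+u(z-x^s)$, where $0<u<1$. Maximality and log-concavity give
$$u\log\frac{\pi(z)}{\pi(x^s)}+a\sum_i\log\Big\{1+u\Big(\frac{z_i}{x_i^s}-1\Big)\Big\}\le0.$$
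Divide by $u$ and let $u\to0$. After rearranging,
$$\Pi(z)\le M\exp\Big\{-\sum_iW\big(\log(z_i/x_i^s)\big)\Big\},\qquad z\in O_s. \tag{11}$$

Fix $K>1$ and a state $x$ with $\Pi(x)\ge M/K$. Condition on $\epsilon=\pm e^{-t}$, where $t\ge\beta$, and on $S=\{i:b_i\ne0\}$. These determine the orthant $O_s$ of the proposal, while the $b_i$, $i\in S$, remain independent fair signs. If $\pi$ vanishes on $O_s$, the proposal is rejected. Otherwise put $y_i=\log|x_i/x_i^s|$. By (1), (11) and $W\ge0$,
$$R\le K\prod_{i\in S}\exp\{-W(y_i-tb_i)+(a-1)tb_i\}.$$

Let $u=\beta/t\le1$. Then $\min\{1,R\}\le R^u$. Also $uW(y)\ge W(uy)$, because $W$ is convex and $W(0)=0$. Therefore
$$E[\alpha\mid\epsilon,S]\le K\prod_{i\in S}G(uy_i),\qquad G(y)=\frac12\sum_{j=\pm1}e^{-W(y-j\beta)+(a-1)j\beta}. \tag{12}$$

We claim that $G\le\gamma$. Writing $v=ae^y$ and $w=v\sinh\beta-\beta$, we have
$$\log G=a+ay-v\cosh\beta+\log\cosh w.$$
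At $y=0$, our choice of $a$ gives $w=\beta/2$. It follows that $(\log G)'(0)=0$ and $G(0)=\gamma$. Moreover,
$$(\log G)''=v\sinh\beta\,\{\chi(w)-\coth\beta\},\qquad\chi(w)=\tanh w+(w+\beta)\operatorname{sech}^2w.$$
Here
$$\chi'(w)=2\operatorname{sech}^2w\,\{1-(w+\beta)\tanh w\}.$$
So, on $w>-\beta$, the maximum of $\chi$ occurs at the unique $w_*>0$ with $(w_*+\beta)\tanh w_*=1$, and it equals $\coth w_*$. Since $\beta\le\log2$, we have $2\beta\tanh\beta\le\frac65\log2<1$, and hence $w_*>\beta$. Thus $\log G$ is concave, which proves the claim.

Averaging (12), the acceptance probability at $x$ is at most $KE\gamma^{|S|}=K\Gamma(\theta)^d$.

The set $\{\Pi\ge M/K\}$ contains an open set. To see this, move a short distance from the global maximizer towards an interior point of the support, and use log-concavity and the continuity of $\pi$ in that interior. Apply (4) to subsets $A$ of this open set with $\pi(A)\downarrow0$, and then let $K\downarrow1$.

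*Proof of (ii).* Fix $x$, $i$ and $\epsilon$, and put $\vartheta=|\epsilon|^r$. Given $b_i=0$, we have $\log R=\sum_{j\ne i}L_j(b_j)$, where
$$L_j(k)=k\log|\epsilon|+(1-\vartheta^k)|x_j|^r/r.$$
Thus $L_j(0)=0$. For $0<u\le1$,
$$u\{L_j(1)+\vartheta L_j(-1)\}=u(1-\vartheta)\log|\epsilon|\ge(1-\vartheta)\log\vartheta.$$
Apply the arithmetic–geometric mean inequality to $e^{uL_j(1)}$ and $e^{uL_j(-1)}/\vartheta$, with weights $1/(1+\vartheta)$ and $\vartheta/(1+\vartheta)$. This gives
$$e^{uL_j(1)}+e^{uL_j(-1)}\ge(1+\vartheta)\,\vartheta^{(1-2\vartheta)/(1+\vartheta)}.$$
That is, $Ee^{uL_j(b_j)}\ge\Gamma(\vartheta)$, uniformly in $x_j$ and $u$.

We have $|\log\vartheta-\log\theta|\le3/d$, and $\log\Gamma$ is Lipschitz on $[e^{-4},1]$. By Lemma B.1, condition (a) of Lemma 1.1 therefore holds with $\alpha_0=ce^{-4\sqrt d}\,\Gamma(\theta)^d$. Tensorization of variance and Lemma 1.2 give condition (b) with $K=Cd^2$. ∎

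Part (i) remains true if the target is restricted to the complement of a closed neighborhood of the origin that misses a global maximizer of $\Pi$. Such a restriction only lowers the acceptance probabilities at the states used in the proof. So the bound also covers the truncated log-concave targets arising in DB, once the removed neighborhood is small enough.

The base in (ii) is also attained by any fixed density $g$ on $[-\theta,\theta]$ that is bounded away from zero near both endpoints. For large $d$, such a $g$ dominates $g_{\beta,1/d}$ up to a factor of order $1/d$. The forms $\langle F,(I\pm P_g)F\rangle$ are nonnegative and linear in $g$, so only that factor is lost.

The multiplier density in the simulations of DB is of this kind, with $\theta=0.95$. Since $\Gamma(0.95)\approx0.9989$, the bound (i) becomes severe there only when $d$ is in the thousands.

## 4 Extensions to the acceptance rate and to mixture TMCMC

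Theorem 3.1 uses exceptional states. We now bound the acceptance rate in stationarity,
$$AR(\pi,\epsilon)=E_b\int\min\{\pi(x),|\epsilon|^{\sum_ib_i}\pi(\epsilon^bx)\}\,dx.$$
The product Laplace density $2^{-d}e^{-\sum_i|x_i|}$ is asymptotically extremal. Exponential laws play a similar extremal role for the information content of log-concave densities (Fradelizi et al., 2016).

**Theorem 4.1.** *Let $B(\theta)=\frac13+\frac{4\sqrt\theta}{3(1+\theta)}$, and take suprema over all log-concave densities on $\mathbb R^d$.*

*(i) For every $d$ and $\epsilon$, $\sup_\pi AR(\pi,\epsilon)\le B(|\epsilon|)^d$. For fixed $\epsilon$, the product Laplace density has acceptance rate $B(|\epsilon|)^de^{-O(\sqrt d)}$.*

*(ii) If $|\epsilon|=e^{-\ell/\sqrt d}$ with $\ell>0$ fixed, then $\sup_\pi AR(\pi,\epsilon)\to2\Phi(-\ell/\sqrt6)$. The product Laplace density attains this limit.*

*Proof.* Steiner symmetrization in a coordinate replaces a density, on every line parallel to that axis, by its symmetric decreasing rearrangement. It preserves the integral. It preserves log-concavity, since it preserves convexity of the epigraph of $-\log\pi$. It commutes with invertible diagonal maps. It does not decrease $\int\min\{f_1,f_2\}$, since the rearranged level sets on each line are nested.

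After symmetrizing in every coordinate, we may therefore assume that $\pi$ is even in each coordinate. We may then take $\epsilon=e^{-t}>0$. Write $D=\operatorname{diag}(\epsilon^{b_i})$.

(i) Log-concavity gives $\sqrt{\pi(x)\pi(Dx)}\le\pi((I+D)x/2)$. Hence
$$\int\min\{\pi(x),\det D\,\pi(Dx)\}\,dx\le\frac{\sqrt{\det D}}{\det\{(I+D)/2\}}.$$
Averaging over $b$ gives $B(\epsilon)^d$.

For the Laplace density,
$$\log R=\sum_i\{-tb_i+(1-e^{-tb_i})\xi_i\}, \tag{13}$$
where the $\xi_i$ are independent standard exponentials. Here $E\sqrt R=B(\epsilon)^d$. Under the law $\tilde E$ obtained by tilting with $\sqrt R$, the summands in (13) are independent and identically distributed, with finite variance. They are centered: $b_i=\pm1$ remain equally likely, and the conditional mean $-tb_i+2\tanh(tb_i/2)$ is odd in $b_i$. Jensen's inequality gives
$$AR=B(\epsilon)^d\,\tilde Ee^{-|\log R|/2}\ge B(\epsilon)^de^{-O(\sqrt d)}.$$

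(ii) First suppose that $b$ has $n\ge1$ entries equal to $1$ and $n$ entries equal to $-1$. We show that
$$\int\min\{\pi(x),\pi(Dx)\}\,dx\le A_n:=\frac{\int_{|y|>t/2}\operatorname{sech}^{2n}y\,dy}{\int_{\mathbb R}\operatorname{sech}^{2n}y\,dy}. \tag{14}$$

Use polar coordinates in each of the two blocks, with radii $r_1$ and $r_2$. Fix the two directions, the remaining coordinates and a positive level of $\pi$. The corresponding superlevel set $\mathcal K\subset\mathbb R_+^2$ is bounded, convex and closed under decreasing either radius. Let $\mu(dr)=(r_1r_2)^{n-1}dr_1dr_2$. It suffices to prove $\mu(\mathcal K\cap D^{-1}\mathcal K)\le A_n\mu(\mathcal K)$ when $\mu(\mathcal K)>0$.

Let $N(y)$ be the Minkowski functional of $\mathcal K$ at $(e^y,e^{-y})$. Then
$$n\mu(\mathcal K)=\int N(y)^{-2n}dy,\qquad n\mu(\mathcal K\cap D^{-1}\mathcal K)=\int\min\{N(y)^{-2n},N(y-t)^{-2n}\}\,dy.$$
The function $N$ is continuous and tends to infinity at both ends. So there is a $y_0$ with $N(y_0-t/2)=N(y_0+t/2)$. Splitting the second integral at $y_0+t/2$ bounds it by $\int_{|y-y_0|>t/2}N^{-2n}$.

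Consider the linear functional agreeing with the Minkowski functional on the two rays indexed by $y_0\pm t/2$. Its value at $(e^y,e^{-y})$ is a constant multiple of $\cosh(y-y_0)$. By convexity, it is at least $N$ between those rays and at most $N$ outside them. The proportion of $\int N^{-2n}$ lying outside is therefore at most $A_n$. This proves (14).

Now let $b$ have $n_+$ entries equal to $1$ and $n_-$ entries equal to $-1$. Append $k=|n_+-n_-|$ independent Laplace coordinates to the smaller block, and apply (14) with $n=\max\{n_+,n_-\}$. The law of the added coordinates and its rescaling have Hellinger affinity $\operatorname{sech}^k(t/2)$. Their total variation distance is thus at most
$$\{1-\operatorname{sech}^{2k}(t/2)\}^{1/2}\le t\sqrt k/2.$$
By the triangle inequality for total variation, with $A_0=1$,
$$\sup_\pi AR(\pi,\epsilon)\le EA_n+\tfrac12tE\sqrt k\le EA_n+\tfrac12\ell d^{-1/4}.$$

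We have $n/d\to1/3$ in probability. A variable with density proportional to $\operatorname{sech}^{2n}$, multiplied by $\sqrt{2n}$, converges in law to $N(0,1)$. Hence $EA_n\to2\Phi(-\ell/\sqrt6)$.

For the Laplace density, the central limit theorem shows that (13) converges in law to $N(-\ell^2/3,2\ell^2/3)$. As in Roberts et al. (1997), $E\min\{1,R\}$ then converges to $2\Phi(-\ell/\sqrt6)$. ∎

### 4.1 Mixtures of additive and multiplicative moves

DB also ask about the effect of the mixing proportion. Let $P^{(1)}$ be an additive TMCMC kernel for $\pi$, and let $0\le p\le1$. Put
$$P^*=pP^{(1)}+(1-p)P_g,\qquad\bar P=pP^{(1)}+(1-p)I.$$

**Corollary 4.2.** *Let $\pi$ be log-concave, let $g$ be supported in $[-\theta,\theta]$ with $\theta<1$, and let the initial law satisfy $\mu_0\le M\pi$. Then*
$$\|\mu_0(P^*)^n-\mu_0\bar P^n\|_{TV}\le nMB(\theta)^d.$$

*Proof.* Couple the chains until a multiplicative proposal is accepted. We have $\mu_0\bar P^j\le M\pi$ for every $j$, and $B$ is increasing on $(0,1]$. By Theorem 4.1(i), the chains first separate at any given step with probability at most $MB(\theta)^d$. ∎

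Thus, for fixed $\theta$ and $M$, the multiplicative moves act as idle steps for an exponentially long time. This conclusion concerns warm starts. It does not exclude a benefit during burn-in from a distant point.

## 5 Concluding remarks

Under uniform move-type probabilities, the qualitative theory of DB cannot be upgraded to polynomial rates on log-concave targets while the multiplier avoids fixed neighborhoods of $\pm1$. Freeing the multiplier can help only if the signs of the target are close to uniform. For a target charging at least two orthants, a polynomial gap requires every orthant to have probability at most $2^{-d}d^{O(\log d)}$, and this order is optimal.

Our lower bounds on convergence time apply to the total variation rate as well as the $L^2$ rate. Our examples establish sharpness for the $L^2$ rate. The two barriers do not bound the gap of mixture TMCMC, whose additive moves can be short and can change a few signs at a time.

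We have not determined the best exponent in the sign barrier when $\Delta$ is a fixed fraction of $d$, nor the best base in the scale barrier when $\theta<1/2$. It would also be interesting to know whether the Laplace density maximizes the acceptance rate exactly, in every dimension.

## Appendix

## A Proof of Lemma 1.2

Both the variance and $\mathcal D_1$ split into contributions from the even and odd parts of $F$, because $\pi$ and $g$ are symmetric. Since $e^{-2}\le|\epsilon|\le1$, we have $\alpha(x,\epsilon,1)\ge e^{-2}$. For odd $F$, averaging over the sign of $\epsilon$ therefore gives $\mathcal D_1(F)\ge e^{-2}\operatorname{Var}_\pi F$.

For even $F$, use the variable $y=\log|x|$. Its density $\varphi(y)\propto\exp(y-e^{ry}/r)$ is log-concave, has its mode at $0$, and satisfies $(\log\varphi)'\le1$. Regarding $F$ as a function of $y$, put
$$Q(u)=\int\{F(y+u)-F(y)\}^2\min\{\varphi(y),\varphi(y+u)\}\,dy.$$
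Then $\mathcal D_1(F)=h^{-1}\int_\beta^{\beta+h}Q(t)\,dt$.

For $0\le t\le2$, we have $\varphi(y-t)\ge e^{-2}\varphi(y)$. Passing from $y$ to $y+u$ through $y-t$ gives
$$Q(u)\le2e^2\{Q(t)+Q(t+u)\}.$$
Averaging over $t\in(\beta,\beta+h/2)$ yields $Q(u)\le8e^2\mathcal D_1(F)$ for $0\le u\le h/2$. Unimodality and Cauchy–Schwarz give $Q(nu)\le n^2Q(u)$ for positive integers $n$. Hence
$$Q(u)\le Ch^{-2}\mathcal D_1(F),\qquad0\le u\le6. \tag{15}$$

Let $\mathcal I=[-3,3]$, and subtract a constant from $F$ so that $\int_{\mathcal I}F\varphi=0$. We have $\int_{\mathcal I}\varphi\ge\varphi(0)/e$ and $\varphi(y)\varphi(y')\le\varphi(0)\min\{\varphi(y),\varphi(y')\}$. Writing the variance on $\mathcal I$ as a double integral therefore gives
$$\int_{\mathcal I}F^2\varphi\le e\int_0^6Q(u)\,du.$$

Direct calculation shows that $\varphi(\pm3)\le e^{-2}\varphi(0)$. By log-concavity, $\varphi(y+3)\le e^{-2}\varphi(y)$ for $y\ge0$, and $\varphi(y-3)\le e^{-2}\varphi(y)$ for $y\le0$. Comparing each point outside $\mathcal I$ with the point three units closer to the origin gives
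$$\int_{\mathcal I^c}F^2\varphi\le2Q(3)+2e^{-2}\int F^2\varphi.$$
Since $2e^{-2}<1$, the last two displays and (15) prove the lemma. ∎

## B A uniform lower bound on the acceptance probability

The following is a version of the Cramér–Chernoff tilting argument, with an error that does not depend on the sizes of the summands.

**Lemma B.1.** *Let $b_1,\ldots,b_n$ be independent and uniform on $\{-1,0,1\}$, and let $L=\sum_jL_j(b_j)$ for arbitrary real functions $L_j$. Then*
$$E\min\{1,e^L\}\ge\tfrac12e^{-4\sqrt n}\inf_{0<u\le1}Ee^{uL}.$$

*Proof.* Let $E_u$ denote expectation under the law tilted by $e^{uL}$. Under this law the $b_j$ remain independent, and $uL_j(b_j)$ differs by a constant from the logarithm of the probability of $b_j$. Its variance is thus at most $3\max_{0<z\le1}z\log^2z<2$.

Put $\mu(u)=E_u[uL]$. This is continuous in $u$, and $\mu(0)=0$. By Chebyshev's inequality, the event $|uL-\mu(u)|\le2\sqrt n$ has tilted probability at least $1/2$.

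If $\mu(u)=2\sqrt n$ for some $u\in(0,1]$, choose that $u$. The event then implies $0\le uL\le4\sqrt n$. Otherwise $\mu(1)<2\sqrt n$, and we choose $u=1$. The event then implies $L\le4\sqrt n$.

In both cases $e^{-uL}\min\{1,e^L\}\ge e^{-4\sqrt n}$ on the event. The conclusion follows from
$$E\min\{1,e^L\}=Ee^{uL}\cdot E_u\big[e^{-uL}\min\{1,e^L\}\big].\qquad∎$$

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, **34**. arXiv:2211.08959.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, **102**, 159–182.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**, 335–402.

Brown, A. and Jones, G. L. (2024). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

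Dey, K. K. and Bhattacharya, S. (2016). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. *Brazilian Journal of Probability and Statistics*, **30**. arXiv:1312.0915.

Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, **3**, 696–730.

Dutta, S. (2012). Multiplicative random walk Metropolis-Hastings on the real line. *Sankhya B*, **74**, 315–342.

Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. *Statistical Methodology*, **16**, 100–116.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. arXiv:1508.04093.

Kim, M. and Rao, V. (2026). Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.

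Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*, **309**, 557–580.

Lee, Y. T., Shen, R., and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, **24**, 101–121.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Roberts, G. O., Gelman, A., and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability*, **7**, 110–120.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, **2**, 13–25.

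Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, **83**, 95–110.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability*, **34**, 1960–1989.
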